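# The Optimal Sampling Exponent for Training Noise-Mitigated Parametrized Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A parametrized quantum circuit with a learnable inverse Pauli-Lindblad noise model is evaluated by probabilistic error cancellation (PEC), which costs order $\Gamma^2$ shots per expectation value. PEC is unbiased on every input state. Training needs only a small mean-square bias over the data, but needs it at every parameter value. We determine the cost of this guarantee. No choice of circuit and inverse noise parameters approximates a unitary at lower overhead than the true inverse. However, reweighting the *number* of inserted Paulis reduces the cost to $\Gamma^{\kappa+o(1)}$ for every circuit, with an explicit $\kappa$ that depends only on the noise model. We find $\kappa\approx1.653$ for one-qubit depolarizing noise and $\kappa\approx1.403$ for two-qubit depolarizing noise, and $\kappa\to4/3$ as the gates become wider. The guarantee needs no randomness in the gates and no classical simulation. It holds in diamond norm once $\ln\Gamma$ is much larger than the number of qubits. For depolarizing noise the exponent is optimal among all adaptive, nonlinear procedures that insert Paulis at the noise locations and measure the task observable.

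## 1 Introduction

Error mitigation trades bias for shots. For Pauli-Lindblad noise of total rate $\tau$, PEC multiplies each outcome by $\pm\Gamma$, where $\Gamma=e^{2\tau}$, so the shot count grows as $\Gamma^2$ [2, 3]. This exponent decides how large a circuit can be mitigated.

Naved, Xie, Szpankowski and Grama [1] make the inverse noise model part of the learner. They train its rates together with the gate angles on a squared loss, with the aim of adapting the mitigation to the task and controlling its overhead. One subroutine supplies all of their predictions and gradients. It inserts random Paulis, counts them, and uses the parity of the count as a sign.

That subroutine is exact on each input, although the loss sees only a mean square over inputs. On the other hand, the optimizer chooses the angles, so an approximation that holds only for typical circuits is not enough. This suggests a question: *what is the least overhead at which the entire training landscape can be evaluated?*

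The answer is a smaller power of $\Gamma$, and it is reached by using the full count. Estimators of this form appear in [4, 5]. To our knowledge, their optimal cost was unknown, and no exponent below 2 had been proved for arbitrary circuits using Pauli insertions alone.

**Main Contributions:** We show that a scalar approximation condition controls the bias of every circuit in the induced Hilbert–Schmidt norm, with no dependence on width or depth. We solve the resulting extremal problem to leading order, obtaining the exponent $\kappa$ in closed form. This gives a replacement for the subroutine of [1] that approximates the loss and all its partial derivatives uniformly in the angles. Finally, we prove a matching lower bound on the number of shots.

Section 2 fixes notation. Section 3 states the results, and Section 4 evaluates the exponent. Sections 5 and 6 discuss earlier work and limitations. All proofs are in Appendix A.

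## 2 Preliminaries

### 2.1 Circuits and Norms

A circuit on $n$ qubits has gates $U_1,\dots,U_L$. Each is either a fixed unitary or a rotation $\exp(i\theta_lG_l)$ about a Pauli string $G_l$. We write $\mathrm{Ad}_U(\rho)=U\rho U^\dagger$. For Pauli strings $P,g$, define $\chi(P,g)=\pm1$ by $PgP=\chi(P,g)g$. The Hilbert–Schmidt norm is $\|\cdot\|_2$, and $\|\cdot\|_{2\to2}$ is the norm it induces on linear maps.

### 2.2 Noise Model

Gate $l$ has a possibly empty set of non-identity Pauli strings $P^{(l)}_k$, $k\in\mathcal K_l$. The noise and the learnable inverse noise are

$$\Lambda_l=\exp\Big(-\sum_k\lambda_{l,k}\big(\mathrm{id}-\mathrm{Ad}_{P_k^{(l)}}\big)\Big),\qquad \Lambda_l^{-1}=e^{\mathcal J_l},\quad \mathcal J_l=\sum_k\sigma_{l,k}\big(\mathrm{id}-\mathrm{Ad}_{P_k^{(l)}}\big),$$

with $\lambda_{l,k},\sigma_{l,k}\ge0$. As in [1], the symbol $\Lambda_l^{-1}$ is used even when $\vec\sigma\ne\vec\lambda$. Put

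$$\tau=\sum_{l,k}\sigma_{l,k},\qquad \Gamma=\Gamma_{\vec\sigma}=e^{2\tau},\qquad a(\vec\sigma)=\frac1\tau\sum_l\|\mathcal J_l\|_{2\to2}-1 .$$

The number $a(\vec\sigma)$ lies in $(0,1]$ and can be computed gate by gate. For $c$-qubit *depolarizing* models, in which the $4^c-1$ rates of a gate are equal, it is $1/(4^c-1)$.

### 2.3 Noise-Mitigated Circuits

The noise-mitigated circuit (nmPQC), with optional fixed Pauli strings $W_l$, is

$$\mathcal U_R=\bigcirc_{l=1}^L\ \Lambda_l^{-1}\circ\mathrm{Ad}_{W_l}\circ\Lambda_l\circ\mathrm{Ad}_{U_l}.\tag{1}$$

With all $W_l=I$, the prediction is $f(\rho)=\operatorname{tr}(\mathcal M\,\mathcal U_R(\rho))$. The loss is $\mathcal L=\mathbb E(y-f(\rho))^2$, where $y=\pm1$ and the expectation may be empirical or over the population.

By the shift rules, each partial derivative of $f$ is a difference of two expectation values of maps of the form (1). For $\theta_l$ one shifts the angle by $\pm\pi/4$. For $\sigma_{l,k}$ one takes $W_l=I$ and $W_l=P_k^{(l)}$ [1].

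## 3 Reducing the Overhead of an nmPQC

### 3.1 Problem Statement and Assumptions

As in [1], Pauli insertions, state preparation and measurement are noiseless, and $\mathcal M$ has eigenvalues $\pm1$. We assume $\tau\ge1$. Two quantities enter the error bounds:

$$Q=\prod_l\|\Lambda_l^{-1}\circ\Lambda_l\|_{2\to2},\qquad \xi=2^n\,\|\mathbb E\rho\|_\infty .$$

The first measures over-mitigation. It satisfies $1\le Q\le\exp\big(2\sum_{l,k}(\sigma_{l,k}-\lambda_{l,k})_+\big)$, so $Q=1$ whenever $\vec\sigma\le\vec\lambda$. The second lies in $[1,2^n]$ and equals 1 when the average input is maximally mixed. Both affect the exponent only through their logarithms, in a correction term.

The norm $\|\cdot\|_{2\to2}$ controls the mean-square bias over the data for all observables. In this norm, adjusting the parameters cannot save overhead.

**Proposition 3.1.** *If $\|\mathcal U_R-\mathrm{Ad}_V\|_{2\to2}\le\varepsilon<1$ for some $\vec\sigma,\vec\theta$ and some unitary $V$, then $\Gamma_{\vec\sigma}\ge(1-\varepsilon)^2\,\Gamma_{\vec\lambda}$.*

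We therefore keep the model and change the estimator.

### 3.2 The Estimator and its Cost

#### 3.2.1 Estimation Algorithm

Let $F(x)=\sum_{j\ge0}F_jx^j$ have real coefficients and $\|F\|_1=\sum_j|F_j|<\infty$.

---

**Algorithm 1** Filtered Estimator

**Input:** a state $\rho$, the observable $\mathcal M$, parameters $\vec\sigma,\vec\theta$, strings $W_l$, and $F$.

1. Draw $S\ge0$ with probability $|F_S|/\|F\|_1$.
2. Draw $S$ independent indices $(l,k)$, each with probability $\sigma_{l,k}/\tau$.
3. Run the noisy circuit on $\rho$. After gate $l$, apply $W_l$ and the product of the strings $P_k^{(l)}$ drawn for that gate.
4. Measure $\mathcal M$, obtaining $o=\pm1$.

**Return** $\|F\|_1\operatorname{sign}(F_S)(-1)^S\,o$.

---

At most one Pauli string is added per gate, whatever the value of $S$. The mean output is $\hat f(\rho)=\operatorname{tr}(\mathcal M\,\mathcal E_F(\rho))$ for a linear map $\mathcal E_F$.

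For $F(x)=e^{\tau(1+x)}$, the count $S$ is Poisson and $\|F\|_1=\Gamma$. After repeated strings cancel in pairs, this is exactly Algorithm 2 of [1]. We compare a general $F$ with this choice through

$$h(x)=e^{-\tau(1+x)}F(x).$$

Call $F$ an *$(a,\varepsilon)$-filter* if $h(a)=1$ and $|h'|\le\varepsilon/4$ on $(-1,a)$.

**Lemma 3.2.** *If $F$ is an $(a,\varepsilon)$-filter with $a(\vec\sigma)\le a\le1$, then for all gates $U_l$ and strings $W_l$,*
$$\|\mathcal E_F-\mathcal U_R\|_{2\to2}\le\varepsilon Q .$$

#### 3.2.2 The Optimal Filter

For $-1<a<1$ define

$$\kappa(a)=4(1+a)\int_0^1\frac{v^2\,dv}{\sqrt{(1-a)^2+4av^2}}.\tag{2}$$

This function increases from 0 to 2, and $\kappa(0)=4/3$. For $a>0$,

$$\kappa(a)=\frac{1+a}{2a}\left(1+a-(1-a)^2\,\frac{\operatorname{artanh}\sqrt a}{\sqrt a}\right).$$

**Theorem 3.3.** *Let $-1<a<1$, $\tau\ge1$ and $0<\varepsilon<1$. Put $T=\kappa(a)\tau$ and $\ell=\ln\dfrac{800\,\tau^2}{(1-a^2)\varepsilon}$.*

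*(i) There is an explicit $(a,\varepsilon)$-filter with $0\le h\le1$ on $[a,1]$ and*
$$\ln\|F\|_1\le T+12\max\{T^{1/3}\ell^{2/3},\,2\ell\}.$$

*(ii) If $T\ge1$, every $F$ with $\frac12\le h\le2$ on $[-1,a]$ satisfies*
$$\ln\|F\|_1\ge T-5T^{1/3}.$$

The filter depends only on the three numbers $\tau,a,\varepsilon$.

#### 3.2.3 Sample Complexity

**Theorem 3.4.** *Let $a(\vec\sigma)\le a<1$, and run Algorithm 1 with the filter of Theorem 3.3(i). The following hold for every circuit and every $\vec\theta$.*

1. *$\big(\mathbb E(\hat f(\rho)-f(\rho))^2\big)^{1/2}\le\varepsilon Q\sqrt\xi$. Hence replacing $f$ by $\hat f$ changes $\sqrt{\mathcal L}$ by at most this amount.*
2. *Estimate the two factors in $\partial\mathcal L=-2\,\mathbb E[(y-f)\,\partial f]$ by independent runs, using the shift rules. The result has bias at most $16\,\varepsilon Q^2\xi$, for each angle and each inverse noise rate.*
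3. *$\|\mathcal E_F-\mathcal U_R\|_\diamond\le2^n\varepsilon Q$.*

*Each value $\hat f(\rho)$ is estimated within $\zeta$, with probability $1-\delta$, from $\lceil2\|F\|_1^2\zeta^{-2}\ln(2/\delta)\rceil$ shots. For fixed $a$, as $\tau\to\infty$ with $\ln(1/\varepsilon)=o(\tau)$,*
$$\|F\|_1^2=\Gamma^{\kappa(a)+o(1)}.$$

Thus the loss and its gradient are available at the reduced exponent whenever $\ln(Q\xi)=o(\tau)$. Running the estimator requires no knowledge of $\vec\lambda$. When $\vec\sigma=\vec\lambda$ and $n=o(\tau)$, part 3 recovers the ideal circuit on *every* input at the same exponent.

Smaller values of $a$ are useful at random initialization. Suppose that the fixed gates are Clifford and $\mathcal M$ is a Pauli string. Propagate $\mathcal M$ backwards through the circuit, choosing one of the two branches by a fair coin at each anticommuting rotation. Let $g_l$ be the string present just after gate $l$. For any sequence $\mathbf g=(g_1,\dots,g_L)$ of Pauli strings, set

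$$x_{\mathbf g}=-\frac1\tau\sum_{l,k}\sigma_{l,k}\,\chi(P_k^{(l)},g_l).\tag{3}$$

**Proposition 3.5.** *In this setting, let $\vec\sigma=\vec\lambda$ and let the angles be independent and uniform on $[0,2\pi)$. For any $a\in(-1,1)$ and any fixed $\rho$, the filter of Theorem 3.3(i) gives*
$$\mathbb E_{\vec\theta}\,(\hat f(\rho)-f(\rho))^2\le\varepsilon^2+\Pr[x_{\mathbf g}>a].$$
*The last term vanishes for $a\ge a(\vec\sigma)$.*

### 3.3 Optimality

A *Pauli-insertion procedure* receives copies of an unknown input state. In each shot it inserts Pauli strings of its choice at the noise locations, on the qubits that the noise acts on, and then measures $\mathcal M$. It knows the gates and the noise exactly. It may act adaptively and process the outcomes in any way. This class includes PEC, Algorithm 1, and every extrapolation from probabilistically amplified noise.

**Theorem 3.6.** *Let $c\ge1$, $\tau\ge1$, $a=1/(4^c-1)$ and $T=\kappa(a)\tau$. There is a circuit with $c$-qubit depolarizing noise of total rate $\tau$, and there are two equally likely inputs $\rho_{\pm1}$ with $\xi=1$, with the following properties.*

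1. *The noiseless prediction satisfies $y\,f_{\rm ideal}(\rho_y)>1/2$ for $y=\pm1$.*
2. *Every Pauli-insertion procedure that finds $y$ with probability $2/3$ uses at least*
$$\tfrac19\exp\big(2T-10T^{1/3}\big)=\Gamma^{\kappa(a)-o(1)}$$
*shots, where $\Gamma=e^{2\tau}$.*

Theorem 3.4 solves this task with $\Gamma^{\kappa(a)+o(1)}$ shots, so the exponent is exact.

## 4 Values of the Exponent

A simple filter shows why a saving is possible. Keep the first $(1+a+o(1))\tau$ terms of $\sum_j(\tau(1+x))^j/j!$. Then $h(x)$ is a Poisson distribution function that is close to 1 for $x\le a$. The overhead is $F(1)$, and Stirling's formula gives the exponent $(1+a)\big(1+\ln\frac2{1+a}\big)$. Table 1 shows that this truncation obtains less than half of the possible reduction.

Table 1: Exponent of $\Gamma$ in the number of shots.

| Depolarizing noise on | $a$ | PEC | Truncated series | Optimal, $\kappa(a)$ |
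| --- | --- | --- | --- | --- |
| 1 qubit | 1/3 | 2 | 1.874 | **1.653** |
| 2 qubits | 1/15 | 2 | 1.737 | **1.403** |
| 3 qubits | 1/63 | 2 | 1.704 | **1.350** |
| $c\to\infty$ qubits | 0 | 2 | 1.693 | **4/3** |

To leading order, a given shot budget therefore tolerates about 42% more two-qubit depolarizing noise than under PEC.

At the other end of the range, $\kappa(a)\sim\frac\pi2(1+a)$ as $a\to-1$. Cancelling all path dampings down to $e^{-w}$, with $\ln\tau\ll w\ll\tau$, thus has optimal filter cost $\|F\|_1^2=e^{(\pi+o(1))w}$.

## 5 Related Work

PEC is due to Temme, Bravyi and Gambetta [2], and its Pauli-Lindblad form to van den Berg et al. [3]. Takagi [6] studies the optimal cost of cancelling a noise channel exactly. Our saving comes from approximating the whole circuit.

The closest works are those of Chen [4] and Suchsland et al. [5]. Chen groups PEC by the number of insertions and bounds the truncation bias by the discarded coefficient mass. That bound leaves the worst-case exponent unchanged. Suchsland et al. view the insertion weights as coefficients of a filter function of Pauli-path weight, with cost given by their squared $\ell_1$ norm. They recover PEC as the filter that is exact at every weight. The form of Algorithm 1 and the identity (4) below should be credited to them. Our contribution is the circuit-independent error bound, the sharp cost at every cutoff, and the lower bound for arbitrary post-processing. Earlier combinations of cancellation and extrapolation include [7, 8].

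Other savings use the structure of the circuit, through light cones [9], Clifford propagation [10], or classically computed Frobenius-norm residuals [11]. Tensor-network mitigation and exponential extrapolation have shot cost near $\Gamma$ on typical circuits [12], matching lower bounds based on [13]. The former changes the measured observable and needs a classical contraction. The latter assumes a form for the decay. By Theorem 3.6, no extrapolation from Pauli insertions is correct on all circuits at that cost.

Several of our tools are borrowed. Averaging over nearly maximally mixed ensembles is used in [14], orthogonality of Pauli paths in [15], and determinants of channels in [16]. The combination of duality and complex analysis follows work on population recovery [17]. The filter is built with methods of weighted potential theory [18].

## 6 Discussions

The accuracy needed for training an nmPQC can be obtained at a smaller power of $\Gamma$ than PEC pays, and for depolarizing noise we have identified that power.

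The result is asymptotic. We have not optimized the correction term, and the bound as stated improves on PEC only for very large $\tau$. The best polynomial filter at a practical $\tau$ solves a linear program, which we have not evaluated numerically. Theorem 3.4 gives no saving when $a(\vec\sigma)=1$, as for pure dephasing, and we do not claim optimality for anisotropic noise. The circuits in Theorem 3.6 are wide and contain noiseless gates. Particular architectures, or operations beyond Pauli insertions at the noise locations, may allow smaller exponents.

# A Appendix

Appendix A.1 reduces circuits to filters. Appendix A.2 solves the filter problem. Appendices A.3 and A.4 prove the upper and lower bounds on sample complexity.

## A.1 From Circuits to Filters

*Proof of Proposition 3.1.* For $P\ne I$, the map $\mathrm{id}-\mathrm{Ad}_P$ has trace $4^n$. Unitary conjugations have determinant of modulus one. Hence
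$$|\det\mathcal U_R|=\exp\Big(4^n\sum_{l,k}(\sigma_{l,k}-\lambda_{l,k})\Big).$$
All $4^n$ singular values of $\mathcal U_R$ are at least $1-\varepsilon$, so $\sum_{l,k}(\sigma_{l,k}-\lambda_{l,k})\ge\ln(1-\varepsilon)$. $\square$

*Proof of Lemma 3.2.* Let $\mathcal C_l$ be the $l$-th factor in (1), and let $\Pi_g$ be the orthogonal projection onto the span of the Pauli string $g$. Define $\mathcal A_{\mathbf g}=\bigcirc_l\,\Pi_{g_l}\circ\mathcal C_l$, so that $\mathcal U_R=\sum_{\mathbf g}\mathcal A_{\mathbf g}$.

Each $g_l$ is an eigenvector of $\mathcal J_l$. By (3), the eigenvalues sum to $\tau(1+x_{\mathbf g})$. In particular $-1\le x_{\mathbf g}\le a(\vec\sigma)$.

Removing all the maps $\Lambda_l^{-1}$ multiplies $\mathcal A_{\mathbf g}$ by $e^{-\tau(1+x_{\mathbf g})}$. Each independent insertion multiplies it by a sign of mean $-x_{\mathbf g}$. Averaging over $S$ therefore gives

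$$\mathcal E_F=\sum_{\mathbf g}h(x_{\mathbf g})\,\mathcal A_{\mathbf g}.\tag{4}$$

Bounding the terms separately would lose an exponential factor. Instead, observe that for real $\omega$,

$$\sum_{\mathbf g}e^{i\omega(1+x_{\mathbf g})}\mathcal A_{\mathbf g}=\bigcirc_l\ e^{i\omega\mathcal J_l/\tau}\circ\mathcal C_l.\tag{5}$$

The maps $\mathcal J_l$ are self-adjoint, so $e^{i\omega\mathcal J_l/\tau}$ preserves $\|\cdot\|_2$. Also $\mathrm{Ad}_{W_l}$ commutes with $\Lambda_l^{-1}$. Hence (5) has norm at most $Q$.

On $[-1,a]$, expand
$$h(x)-1=\sum_{j\ge0}b_j\cos\frac{\pi j(1+x)}{1+a}.$$
Since $|h-1|\le\varepsilon/2$ there, $|b_0|\le\varepsilon/2$. Parseval's identity for $h'$ gives
$$\sum_{j\ge1}\Big(\frac{\pi j}{1+a}\Big)^2b_j^2\le2(\varepsilon/4)^2.$$
By Cauchy–Schwarz, $\sum_{j\ge1}|b_j|\le\varepsilon/(2\sqrt3)$. Thus the series converges uniformly and $\sum_j|b_j|\le\varepsilon$. Substitute it into (4) and apply (5) to each cosine. $\square$

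## A.2 The Optimal Filter

### A.2.1 Preliminary

Let $\mathbb D$ be the open unit disc. We use two standard facts [19].

**Extended maximum principle.** Let $u$ be subharmonic and bounded above on a bounded domain. If $\limsup u\le0$ at all but finitely many boundary points, then $u\le0$.

**Riesz decomposition.** A bounded subharmonic function $u$ on $\mathbb D$ equals its least harmonic majorant minus $\frac1{2\pi}\int\ln\left|\frac{1-\bar wz}{z-w}\right|\Delta u(dw)$.

Fix $a$ and write $\kappa=\kappa(a)$. The disc automorphism
$$x(z)=\frac{z+a}{1+az}$$
fixes $\pm1$ and maps $(-1,0]$ onto $(-1,a]$. Let $\Omega=\mathbb D\setminus(-1,0]$, and use the principal square root on $\Omega$.

Write $x(e^{i\alpha})=e^{i\vartheta(\alpha)}$, so that $\tan\frac\alpha2=\frac{1+a}{1-a}\tan\frac\vartheta2$. Define a measure of mass 2 on $[0,\pi]$ by $d\nu(\alpha)=\sin\vartheta\,d\vartheta$. Then

$$1+\operatorname{Re}x(e^{i\phi})=\int\mathbf 1[|\phi|<\alpha]\,d\nu(\alpha),\qquad \kappa=\int\sin\frac\alpha2\,d\nu(\alpha).\tag{6}$$

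The second identity is (2) after the substitution $v=\sin(\vartheta/2)$. It also shows that $\kappa$ increases from 0 to 2.

### A.2.2 The Extremal Potential

For $0<\alpha\le\pi$ let
$$H_\alpha(z)=\frac2\pi\sum_{k\ge0}\frac{\sin((k+\frac12)\alpha)}{k+\frac12}\,z^{k+1/2}.$$
In the variable $s=\sqrt z$, its real part is the Poisson integral of the function equal to $1$ on the arc $|\arg s|<\alpha/2$, to $-1$ on the opposite arc, and to 0 elsewhere. Hence $\operatorname{Re}H_\alpha$ is the harmonic measure in $\Omega$ of the arc $|\arg z|<\alpha$. Define
$$\Psi=\int\Big(H_\alpha-\sin\frac\alpha2\,H_\pi\Big)d\nu(\alpha),\qquad u(z)=1+\operatorname{Re}x(z)-\kappa-\operatorname{Re}\Psi(z).$$

By (6), $\operatorname{Re}\Psi$ is bounded and harmonic on $\Omega$. It vanishes on $(-1,0]$ and equals $1+\operatorname{Re}x-\kappa$ on $\partial\mathbb D\setminus\{-1\}$. The constant $\kappa$ is the one for which the $\sqrt z$ term of $\Psi$ cancels.

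**Lemma A.1.** *We have $|\Psi(z)|\le5\kappa|z|^{3/2}$ for $|z|\le1/4$. Moreover,*
$$u(z)=-\int_0^1k(z,t)\,\varrho(t)\,dt,\qquad k(z,t)=\ln\left|\frac{1+tz}{z+t}\right|,$$
*where $0<\varrho(t)\le1/(1-t^2)$ on $(0,1)$ and $\int_0^1\varrho=\infty$.*

*Proof of Lemma A.1.* Summing a geometric series gives
$$H_\alpha'(z)=\frac{2\sin(\alpha/2)}{\pi\sqrt z}\cdot\frac{1+z}{1-2z\cos\alpha+z^2}.$$
Consequently,
$$\Psi'(z)=\frac{8\sqrt z}{\pi(1+z)}\int\frac{\sin(\alpha/2)\cos^2(\alpha/2)}{1-2z\cos\alpha+z^2}\,d\nu(\alpha).\tag{7}$$
Thus $|\Psi'(z)|\le8\kappa\sqrt{|z|}\big/\big(\pi(1-|z|)^3\big)$. Integrating from $\Psi(0)=0$ proves the first claim.

Set
$$\varrho(t)=\frac{8\sqrt t}{\pi^2(1-t)}\int\frac{\sin(\alpha/2)\cos^2(\alpha/2)}{1+2t\cos\alpha+t^2}\,d\nu(\alpha).$$
The denominator in the integral lies between $(1+t)^2\cos^2(\alpha/2)$ and 4. The upper estimate gives $\int\varrho=\infty$. The lower estimate, with $2\sqrt t\le1+t$ and $\kappa\le2$, gives
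$$\varrho(t)\le\frac{4\kappa}{\pi^2(1-t^2)}\le\frac1{1-t^2}.$$

By (7), $\Psi'(-t\pm i0)=\pm i\pi\varrho(t)$. So $-\operatorname{Re}\Psi$ has derivative $\pi\varrho(t)$ in both normal directions leaving the slit at $-t$. The function $u$ is continuous and bounded on $\mathbb D$ and harmonic off the slit. Its distributional Laplacian is therefore $2\pi\varrho(t)\,dt$ on the slit, with no contribution at the tip because $u$ is bounded. In particular $u$ is subharmonic.

Since $u\to0$ on $\partial\mathbb D\setminus\{-1\}$, we have $u\le0$. Its least harmonic majorant lies between $u$ and 0, and so vanishes by the extended maximum principle. The Riesz decomposition gives the formula. $\square$

**Lemma A.2.** *There is an analytic function $B$ on $\mathbb D$, real on $(-1,1)$, with $|B|\le1$ and*
$$B(z)\ge e^{\tau u(z)}\quad(0\le z<1),\qquad |B(z)|\le9\tau\,e^{\tau u(z)}\quad(-1<z\le0).$$

*Proof of Lemma A.2.* Define $0=t_0<t_1<\cdots$ by $\tau\int_0^{t_j}\varrho=j$, and let
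$$B(z)=\prod_{j\ge1}\frac{z+t_j}{1+t_jz}.$$
For $z\ge0$, the kernel $k(z,t)$ decreases in $t$. Hence $\sum_{j\ge1}k(z,t_j)\le-\tau u(z)$. This proves convergence of the Blaschke product and the first inequality.

Now let $z=-t^*$ with $t_i\le t^*\le t_{i+1}$. The kernel increases on $[0,t^*)$ and decreases on $(t^*,1)$. Compare each cell to the left of $[t_i,t_{i+1}]$ with its right endpoint, and each cell to the right with its left endpoint. This gives
$$\sum_{j\ge1}k(z,t_j)\ge-\tau u(z)-\tau\int_{t_i}^{t_{i+1}}k(z,t)\varrho(t)\,dt.$$
In the coordinate $s=\operatorname{artanh}t$, the kernel is $\ln\coth|s-s^*|$. The measure $\tau\varrho\,dt$ has density at most $\tau$ in this coordinate and mass one on the cell. Since $\coth s\le3/(2s)$ for $0<s\le1/2$, the subtracted integral term is at most
$$2\tau\int_0^{1/(2\tau)}\ln\frac3{2s}\,ds=\ln(3e\tau)\le\ln(9\tau).\qquad\square$$

### A.2.3 Construction

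*Proof of Theorem 3.3(i).* Put
$$r=\min\{1/4,(\ell/T)^{2/3}\},\qquad \eta=12\ell/\sqrt r=12\max\{2\ell,\,T^{1/3}\ell^{2/3}\}.$$
Since $T\le2\tau$ and $\ell\ge1$, we have $r\ge1/(4\tau)$. Writing $z=z(x)$ for the inverse of $x(z)$, define
$$\Phi(x)=B(z)\cosh(\eta\sqrt z)\,e^{T-\tau(1+x)},\qquad \mathcal Z=\int_a^1\Phi,$$
$$h(x)=\frac1{\mathcal Z}\int_x^1\Phi,\qquad F(x)=e^{\tau(1+x)}h(x).$$
The function $\cosh(\eta\sqrt z)$ is entire. Hence $\Phi$ is bounded and analytic on $\mathbb D$, and real on $(-1,1)$. It is positive on $[a,1)$, so $h(a)=1$ and $0\le h\le1$ on $[a,1]$.

*Normalization.* For $r/4\le z\le r$, Lemmas A.1 and A.2 give
$$\Phi\ge\tfrac12e^{\eta\sqrt z-\tau\Psi(z)}\ge\tfrac12e^{\eta\sqrt r/2-5Tr^{3/2}}\ge\tfrac12e^{\ell}.$$
On this interval $dx/dz\ge(1-a^2)/2$. Therefore
$$\mathcal Z\ge\frac{3r(1-a^2)}{16}\,e^\ell\ge\frac{36\tau}{\varepsilon}.$$

*Accuracy.* For $-1<x\le a$ we have $z\le0$. Then $|\cosh(\eta\sqrt z)|\le1$ and $\tau u(z)=\tau(1+x)-T$. Lemma A.2 gives $|\Phi|\le9\tau$, so $|h'|\le9\tau/\mathcal Z\le\varepsilon/4$.

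*Overhead.* For $x\in\mathbb D$, integrate along the segment from $x$ to 1. It has length at most 2, and its points have real part at least $\operatorname{Re}x$. Hence $|F(x)|\le2e^{T+\eta}/\mathcal Z$. Also
$$F'=\tau F-e^TB(z)\cosh(\eta\sqrt z)/\mathcal Z,$$
so $|F'|\le3\tau e^{T+\eta}/\mathcal Z$. By Cauchy–Schwarz and Parseval,
$$\|F\|_1\le|F(0)|+\frac\pi{\sqrt6}\sup_{\mathbb D}|F'|\le\frac{6\tau\,e^{T+\eta}}{\mathcal Z}\le e^{T+\eta}.\qquad\square$$

### A.2.4 Lower Bound

*Proof of Theorem 3.3(ii).* Write $\|F\|_1=e^{T-\eta}$. We may assume $\eta\ge0$. On $\partial\mathbb D\setminus\{-1\}$,
$$\ln|h(x(z))|\le T-\eta-\tau(1+\operatorname{Re}x(z))=-\eta-\tau\operatorname{Re}\Psi(z).$$
On the slit, $\ln|h|\le\ln2$. The extended maximum principle on $\Omega$ gives
$$\ln|h(x(z))|\le\ln2-\tau\operatorname{Re}\Psi(z)-\eta\operatorname{Re}H_\pi(z).$$

Average over the circle $|z|=r\le1/4$. The left side is subharmonic on all of $\mathbb D$, so its mean is at least $\ln h(a)\ge-\ln2$. The mean of $\operatorname{Re}H_\pi$ is
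$$\frac2{\pi^2}\sum_{k\ge0}\frac{r^{k+1/2}}{(k+\frac12)^2}\ge\frac{8\sqrt r}{\pi^2}.$$
With Lemma A.1 we obtain
$$\frac{8\eta\sqrt r}{\pi^2}\le2\ln2+5Tr^{3/2}.$$
Taking $r=T^{-2/3}/4$ yields $\eta\le\frac{\pi^2}8\big(4\ln2+\frac54\big)T^{1/3}\le5T^{1/3}$. $\square$

## A.3 Sample Complexity

*Proof of Theorem 3.4.* Let $O=(\mathcal E_F-\mathcal U_R)^\dagger(\mathcal M)$, which is Hermitian. Lemma 3.2 gives $\|O\|_2\le\varepsilon Q\,2^{n/2}$. Hence
$$\mathbb E\big(\operatorname{tr}(O\rho)\big)^2\le\operatorname{tr}(O^2\,\mathbb E\rho)\le\varepsilon^2Q^2\xi.$$
This and the triangle inequality prove part 1.

For part 2, let $\|\cdot\|$ be the $L^2$ norm over the data, and put $A=Q\sqrt\xi\ge1$. The same argument, with $\|\mathcal U_R\|_{2\to2}\le Q$, gives $\|f\|\le A$. Both bounds apply to every map (1). So the shift-rule estimate $\widehat{\partial f}$ satisfies
$$\|\partial f\|\le2A,\qquad\|\widehat{\partial f}-\partial f\|\le2\varepsilon A,\qquad\|y-\hat f\|\le3A.$$
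By independence and Cauchy–Schwarz, the bias is at most
$$2\|f-\hat f\|\,\|\partial f\|+2\|y-\hat f\|\,\|\widehat{\partial f}-\partial f\|\le16\,\varepsilon A^2.$$

For part 3, tensoring with the identity preserves $\|\cdot\|_{2\to2}$. On $2n$ qubits, the trace norm lies between $\|\cdot\|_2$ and $2^n\|\cdot\|_2$.

Finally, each output of Algorithm 1 is $\pm\|F\|_1$, so Hoeffding's inequality gives the shot count. Theorem 3.3 gives its asymptotics. $\square$

*Proof of Proposition 3.5.* Extend each backward path by the string $g_0$ present before the first gate. Its contribution to $f(\rho)$ is $m_{\mathbf g}(\vec\theta)\operatorname{tr}(g_0\rho)$. Here $m_{\mathbf g}$ is a signed product with one factor $\cos2\theta_l$ or $\sin2\theta_l$ for each branching.

Where two paths first separate, one takes the cosine and the other the sine. Hence the $m_{\mathbf g}$ are orthogonal, and $\mathbb E\,m_{\mathbf g}^2$ is the probability of the path. By (4), the mean-square bias is at most $\mathbb E_{\mathbf g}(h(x_{\mathbf g})-1)^2$. Now use $|h-1|\le\varepsilon$ on $[-1,a]$ and $|h-1|\le1$ on $[a,1]$. $\square$

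## A.4 Optimality

*Proof of Theorem 3.6.* Take $m\ge16\tau^2$ disjoint blocks of $c$ qubits, each with depolarizing noise of total rate $\tau/m$. For a Pauli string $g$ on the blocks, let $|g|$ count its non-identity blocks. The noise multiplies $g$ by $e^{-\beta|g|}$, where $\beta=(1+a)\tau/m$. Put $\Gamma_0=\frac12\exp(T-5T^{1/3})$.

**Step 1: no cheap linear inverse exists.** Let $w$ be a real function on Pauli strings with $\|w\|_1\le\Gamma_0$, and let $\hat w(g)=\sum_bw(b)\chi(b,g)$. We claim that

$$\max_g\big|1-e^{-\beta|g|}\hat w(g)\big|>\tfrac12.\tag{8}$$

Suppose not. For $x\in[-1,a]$, draw the blocks of $g$ independently. Each is a uniform non-identity string with probability $p=(1+x)/(1+a)$, and the identity otherwise. A non-identity block of $b$ then contributes a sign of mean $1-p-pa=-x$. Hence
$$\mathbb E\,\hat w(g)=\sum_bw(b)(-x)^{|b|}=:F(x),\qquad\|F\|_1\le\Gamma_0.$$

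We have $mp\beta=\tau(1+x)$ and $m\beta^2\le1/4$. Jensen's inequality and $e^\beta-1\le\beta+\beta^2$ give
$$e^{\tau(1+x)}\le\mathbb E\,e^{\beta|g|}\le e^{\tau(1+x)+1/4}.$$
By assumption, $\hat w(g)$ lies between $\frac12e^{\beta|g|}$ and $\frac32e^{\beta|g|}$. Thus $\frac12\le h\le\frac32e^{1/4}<2$ on $[-1,a]$. Since $T\ge4/3$, this contradicts Theorem 3.3(ii).

**Step 2: duality.** Write the maximum in (8) as a maximum over signed measures in the $\ell_1$ unit ball. By compactness and the minimax theorem, some $\mu$ in this ball satisfies
$$\sum_g\mu(g)-\Gamma_0\max_b|\delta_b|>\tfrac12,\qquad \delta_b:=\sum_g\mu(g)\,e^{-\beta|g|}\chi(b,g).$$
The left side is positively homogeneous and the inequality is strict. We may therefore take $\|\mu\|_1=1$ with dyadic rational entries. Then
$$\sum_g\mu(g)>\tfrac12,\qquad|\delta_b|\le\delta_*:=\frac1{2\Gamma_0}\quad\text{for every }b.$$

**Step 3: the circuit.** Add a signal qubit and a control register. Assign a string $g_r$ to each basis label $r$ of the register, so that a uniform $r$ gives $g_r=g$ with probability $|\mu(g)|$. Define the unitary
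$$C=\sum_r|r\rangle\langle r|\otimes C_r,\qquad C_r=\frac{I+g_r}2\otimes I+\frac{I-g_r}2\otimes X,$$
where the last factor is the signal qubit.

The circuit applies $C$, then a noisy idle gate on each block, then $C$ again. Finally it flips the signal if $\mu(g_r)<0$. Only the idle gates are noisy. The observable $\mathcal M$ is $Z$ on the signal. In $\rho_y$ the signal has $Z=y$ and all other qubits are maximally mixed, so $\xi=1$.

For a Pauli string $P$ on the blocks, $C_r(P\otimes I)C_r$ equals $P\otimes I$ if $P$ commutes with $g_r$, and $P\otimes X$ otherwise. The noiseless mean outcome is therefore $y\sum_g\mu(g)$, which proves part 1. With noise and an inserted string $b$, the mean outcome is $y\,\delta_b$.

**Step 4: testing.** If $\delta_*\ge1$, the claimed bound is trivial. Otherwise, given any history, the laws of the next outcome under $y=\pm1$ have Bhattacharyya coefficient $\sqrt{1-\delta_b^2}\ge\sqrt{1-\delta_*^2}$. By induction, the transcripts of $N$ adaptive shots have coefficient at least $(1-\delta_*^2)^{N/2}$. Their total variation distance is thus at most
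$$\sqrt{1-(1-\delta_*^2)^N}\le\delta_*\sqrt N.$$
Success probability $2/3$ requires distance at least $1/3$. Hence
$$N\ge\frac1{9\delta_*^2}=\tfrac19\exp\big(2T-10T^{1/3}\big).\qquad\square$$
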